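# How Often Can the Moderators Be Fooled? The Total Cost of a Dishonest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract**

A website that moderates content by viewer ratings must expect fake accounts, which rate honestly until they are trusted and then spend that trust. Ghosh, Kale and McAfee showed that one known 'good' agent, who is right more than half the time, suffices for moderation when manipulators are few. Suppose instead that the manipulators are the majority and never leave. How many contributions, in total, can they get misjudged?

We determine this number up to a constant factor. Let a fraction $\alpha\le 1/2$ of the $n$ raters be honest, each with edge at least $\delta$ over a coin flip, and let the good agent have edge $\gamma$. If $n$ is at least a fixed polynomial in $1/\alpha$, $1/\delta$ and $\log T$, the minimax expected number of online mistakes on $T$ contributions is of order

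$$\min\left\{T,\ \frac{\log(1/\alpha)}{\gamma^2}+\frac{\log(1/\alpha)}{\gamma\delta}+\frac{\log^2(1/\alpha)}{\delta^2\log n}\right\}.$$

Thus the total damage stays bounded over a stream whose length is exponential in a power of the crowd size. We also find the minimax rate in terms of average competence alone, and give a polynomial-time algorithm that comes within a factor $O(\log n)$ of it.

## 1 Introduction

Accounts on a website are cheap, and an attacker may own more of them than there are conscientious raters. These accounts cannot in general be exposed, since one that imitates an honest rater is indistinguishable from her. A moderation system can therefore only hope that every successful manipulation uses up some of the attacker's credibility.

Ghosh, Kale and McAfee [9] gave a model in which this hope can be tested. Each contribution is good or bad, each rater judges it correctly with an unknown probability, and the system knows one good agent who beats a coin flip. They use this agent to choose the sign of an eigenvector. Against $b$ arbitrary manipulators, their mistake bound includes a term proportional to $Tb/\kappa$, where $\kappa$ is the total honest competence. They also study a small coalition that earns trust and then targets one item.

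A coalition that has promoted one item will try another. *How many times can it succeed, if it outnumbers the honest raters and our only reference is one barely competent agent?* It is not evident that the answer is bounded. The system never learns whether a verdict was right, and the attacker can wait for items on which the honest raters happen to do badly.

**Our Contributions.** Write $L=\log(1/\alpha)$. We show that the answer, capped at $T$, is

$$\Theta\left(\frac{L}{\gamma^2}+\frac{L}{\gamma\delta}+\frac{L^2}{\delta^2\log n}\right)\tag{1}$$

whenever $n\ge(\log T/(\alpha\delta))^C$ for an absolute constant $C$ (Theorems 4.1 and 5.1). The upper bound holds against adaptive manipulators who see all honest ratings. The lower bound uses manipulators who see none.

The formula has three regimes. While the good agent is weaker than an honest rater, doubling her edge divides the damage by four. Once she is stronger, doubling her edge only halves it. Beyond $\gamma\approx\delta\log n/L$, improving her does not change the order of the damage.

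If we know only that the average competence is at least $\bar\kappa$, with manipulators counted as zero, the answer becomes

$$\Theta\left(\frac{\log(1/\bar\kappa)}{\gamma^2}+\frac1{\gamma\sqrt{\bar\kappa}}+\frac1{\bar\kappa\log n}\right).\tag{2}$$

The optimal algorithm comes from a minimax argument and is not efficient. A second algorithm runs in polynomial time and makes $O(\log(1/\bar\kappa)/\gamma^2+1/\bar\kappa)$ mistakes. This is optimal when the good agent is no more competent than the average rater.

**Organization.** The model is in §2. In §3 we show how to guess nearly all the qualities from the crowd alone, with a success probability that does not decay with $T$. In §4 the good agent turns such guesses into verdicts. Matching attacks are in §5, and the polynomial-time algorithm is in §6.

**Related Work.** Kleindessner and Awasthi [11] and Ma and Olshevsky [13] study arbitrary adversaries under an honest majority. Steinhardt, Valiant and Charikar [18] allow a dishonest majority and a noisy trusted rater, as does the subsequent work on semi-verified learning [4, 14]. These results are offline, and those for crowdsourcing control an error fraction while economizing on ratings. The influence limiter [16] and DSybil [20] bound the cumulative harm from fake identities, but they take the user's own feedback as the truth.

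For online prediction from noisy labels, a class of experts containing a perfect one allows $O(\log(\text{class size})/\gamma^2)$ mistakes [1, 19]. Taking committees of raters as experts gives $O(L\log T/(\gamma^2\delta^2))$ here. That bound grows with $T$ and multiplies the costs of the two kinds of noise.

The closest results are in robust mean estimation. Kane, Diakonikolas, Xiao and Liu [10] reveal coordinates one at a time, as we do. They obtain horizon-free error for product distributions, with a small corrupt fraction and a sample size exponential in $T$.

For a corrupt majority, Chen, Compton, Kane and Li [5] show that offline Gaussian mean estimation to error $\varepsilon$ requires, and admits, a list of size $\mathcal L=\exp(\Theta(L^2/\varepsilon^2))$. They deduce a semi-verified upper bound, which is the offline Gaussian counterpart of our middle term. Their finite-sample algorithm uses $d^{O(\log\mathcal L)}+\exp(\mathcal L)$ samples in dimension $d$. Our Theorem 3.1 attains the same exponent, with $\varepsilon^2/\delta^2$ mistakes playing the role of error $\varepsilon$. It does so *online*, for raters of unequal accuracy, and with a crowd polynomial in $\mathcal L$, $1/\delta$ and the *logarithm* of the dimension. The polynomial dependence on $\mathcal L$ is what makes the third term of (1) tight. Their proof uses Gaussian isoperimetry, while ours uses a betting argument.

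We borrow several tools. Minimax duality combined with posterior sampling and an entropy budget appears in [2, 17]. Our multiplicative updates are those of [3, 12]. Hiding inliers inside a fixed mixture is standard in list decoding [7]. Section 6 is an online adaptation of the pair filter and common-neighbor argument of [6]; the latter is a form of dependent random choice [8].

## 2 Model

There are agents $1,\dots,n$ and items $1,\dots,T$, with $T\ge3$. Item $t$ has quality $q_t\in\{-1,1\}$ and receives rating $u_{ti}\in\{-1,1\}$ from agent $i$.

An unknown set of agents, fixed in advance, is *honest*. An honest agent rates $u_{ti}=\phi_{ti}q_t$, where the $\phi_{ti}$ are independent signs with $\Pr[\phi_{ti}=1]=\psi_i$. Her *edge* is $\delta_i=2\psi_i-1$. The other agents are *manipulators*.

There is also a known good agent $0$, with edge $\delta_0>0$, who rates each item independently with probability $p_0$. We write $u_{t0}=\phi_{t0}q_t$, with $\phi_{t0}=0$ if she skips the item, and put $\gamma=\sqrt{p_0}\,\delta_0$. When $p_0=1$, this is twice the $\gamma$ of [9].

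Round $t$ proceeds as follows.

1. The adversary chooses $q_t$ and the manipulators' ratings. It knows the entire past and all $\phi_{si}$ with $i\ge1$, including future ones.
2. The system sees $u_{t1},\dots,u_{tn}$ and issues a verdict $q'_t$.
3. The variable $\phi_{t0}$ is drawn, and $u_{t0}$ becomes public.

A *mistake* is a round with $q'_t\ne q_t$. The qualities are never revealed.

**Definition 2.1.** *An $(\alpha,\delta)$-crowd, where $k=\alpha n$ is an integer and $0<\alpha\le1/2$, has at least $k$ honest agents with $\delta_i\ge\delta$. A $\bar\kappa$-crowd, where $0<\bar\kappa\le1/4$, satisfies $\frac1n\sum_{i\text{ honest}}\delta_i^2\ge\bar\kappa$; its edges may have either sign.*

The system knows $T$, $\delta_0$ and the parameters of the crowd. We remove the need to know $\delta_0$ in §4.1.

**Notation.** Logarithms are natural, and $\operatorname{sgn}(0)=1$. The matrix $U=[u_{ti}]$ excludes agent $0$. Its $i$th column is $u_i$, and its first $t$ rows are $U_{\le t}$. The symbol $\circ$ denotes the coordinatewise product. A *rule* $f$ is a sequence of deterministic maps $U_{\le t}\mapsto f_t\in\{-1,1\}$.

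## 3 Guessing $q$ from the Crowd Alone

Without the good agent, no rule is reliably accurate. We look instead for a random rule that is accurate with some probability independent of $T$. By the minimax theorem, we may assume that $(U,q)$ is drawn from a known prior $\pi$.

Fix an $(\alpha,\delta)$-crowd and a parameter $\lambda\in[1,1/\delta]$. Set

$$\beta=\frac{\lambda\delta}2,\qquad M=\left\lceil\frac{\log(8/\alpha)}{\log(1+\beta\delta)}\right\rceil,\qquad K=\frac{32e^{\beta^2M}}{\alpha},$$

$$N=\lceil16K^2\log(4KT)\rceil,\qquad h=\lceil4\delta^{-2}\log T\rceil.$$

Since $L\ge\log2$ and $\log(1+x)\ge x/2$ on $[0,1]$,

$$M-1\le\frac{16L}{\lambda\delta^2},\qquad\beta^2M\le\tfrac14+4\lambda L,\qquad2K\le\alpha^{-12\lambda}.\tag{3}$$

Throughout this section we assume $n\ge(\alpha^{-\lambda}\delta^{-1}\log T)^{C_0}$ for a large absolute constant $C_0$. In particular, $h\le k$.

The algorithm picks one agent $i$, the *anchor*, and lets candidate quality sequences bet on her ratings. A *hypothesis* $g$ is a sequence of signs. It starts with wealth $1$, and it *dissents* in round $t$ if $g_t$ differs from the verdict. At each dissent its wealth is multiplied by $1+\beta g_tu_{ti}$.

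A hypothesis *retires* once it has dissented $M$ times or its wealth has left $(1/4,K)$. Its wealth is then frozen. Until then it is *active*. Wealth is always less than $2K$.

**Algorithm Guess$(\pi)$.**

1. Choose the anchor uniformly from $[n]$.
2. In round $t$, let $\nu_t$ be the law of $(q_1,\dots,q_t)$ given $U_{\le t}$ under $\pi$. Draw $N$ independent hypotheses from $\nu_t$, each with an independent threshold uniform on $(0,K)$.
3. Accept the first hypothesis $g$ that, after round $t-1$, is active and has wealth at least its threshold. Output $g_t$.
4. If none is accepted, *give up*: freeze all wealths and output $1$ from then on.

For the analysis, the draws in step 2 continue after giving up. They do not depend on the anchor. The algorithm *succeeds* if it never gives up and the true sequence $q$ never retires. In that case it makes fewer than $M$ mistakes.

### 3.1 Analysis

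We compute the final wealth of $q$ in two ways. Its expectation is $1$ for every anchor. But an honest anchor tends to side with $q$, so if retirement were certain, the honest anchors alone would contribute too much wealth.

The difficulty is that the verdicts depend on the anchor's own ratings through $\nu_t$. The adversary might steer the mistakes to items she has rated wrongly. We rule this out by showing that the relevant part of a run has a short description, common to all anchors.

**Lemma 3.1.** *For every fixed anchor, the final wealth of $q$ has expectation $1$. The probability of giving up while $q$ is active is at most $1/(2K)$.*

*Proof.* Condition on $U_{\le t}$ and the draws before round $t$, and suppose the algorithm has not given up. Then $(q_1,\dots,q_t)$ has law $\nu_t$ and is independent of the draws in round $t$. Let $w(g)$ be the current wealth of $g$ if it is active, and $0$ otherwise.

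If some hypothesis is accepted, its law is proportional to $\nu_t(g)w(g)$, and the wealth of $q$ changes by $\frac\beta2u_{ti}w(q)(q_t-g_t)$. The expected change is a multiple of

$$\sum_{g,g'}\nu_t(g)w(g)\,\nu_t(g')w(g')\,(g'_t-g_t)=0.$$

This proves the first claim.

For the second, let $a_t$ be the $\nu_t$-mass of the active hypotheses. Given that the algorithm gives up in round $t$, the sequence $q$ is active with probability $a_t$. The algorithm gives up at most once, so rounds with $a_t\le1/(4K)$ contribute at most $1/(4K)$ in total.

In any other round, each draw is acceptable with probability at least $a_t/(4K)\ge1/(16K^2)$. The algorithm then gives up with probability at most $e^{-N/(16K^2)}\le1/(4KT)$. Summing over the rounds completes the proof. □

The next lemma describes the same bets placed on fresh randomness. Its proof is in Appendix A.

**Lemma 3.2.** *Let $\xi_1,\xi_2,\dots$ be independent signs with mean $d\ge\delta$, and let $W_m=\prod_{l\le m}(1+\beta\xi_l)$. Let $\tau$ be the first $m$ with $m=M$ or $W_m\notin(1/4,K)$. Then $\mathbb E[W_\tau]\ge4/\alpha$.*

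We now define the short descriptions. The wealth of an active hypothesis lies in

$$\mathcal W=\{(1+\beta)^a(1-\beta)^b:\ a,b\in\mathbb Z_{\ge0},\ a+b<M\}.$$

A *script* $S$ designates $r(S)$ of the rounds as *contested*. For each contested round $t$, it lists at most $N$ hypotheses of length $t$. Each listed hypothesis has at most $2M$ negative entries and comes with a threshold in $\mathcal W\cup\{\infty\}$. There are at most $e^{r\ell}$ scripts with $r$ contested rounds, where

$$\ell=\log(2T)+N\log\bigl(1+(T+1)^{2M}(M^2+1)\bigr)=O(NM\log T).$$

To *run* $S$ on $x\in\{-1,1\}^T$, use $x$ as the anchor's ratings. In a contested round, apply step 3 to the listed hypotheses. If the round is not contested, or nothing is accepted, output $1$ and continue. Let $F_S(x)$ be the final wealth of the all-ones hypothesis if it retires, and $2K$ if it does not.

Call $(U,q)$ *regular* if the following hold.

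* **(a)** Some committee $e$ of $h$ agents has $\operatorname{sgn}(\sum_{i\in e}u_{ti})=q_t$ for all $t$.
* **(b)** Some set $H$ of $k$ agents satisfies, for every script $S$,

$$\frac1k\sum_{i\in H}F_S(q\circ u_i)\ge\frac4\alpha-2K\sqrt{\frac{r(S)\ell}k}.$$

**Lemma 3.3.** *With probability at least $1-2/T$ over the honest agents' noise, $(U,q)$ is regular for every choice of $q$ and of the manipulators' ratings.*

*Proof.* Let $H$ consist of $k$ honest agents with edge at least $\delta$. For $i\in H$ we have $q\circ u_i=\phi_i$, which the adversary does not control. By Hoeffding's inequality, a fixed committee inside $H$ has a strictly correct majority on every item, except with probability $Te^{-h\delta^2/2}\le1/T$.

Fix a script and run it on $\phi_i$. The verdict in round $t$ depends only on the earlier coordinates of $\phi_i$. Hence the coordinates on which the all-ones hypothesis bets, continued by fresh signs if necessary, are independent with mean $\delta_i$. For this sequence, $F_S(\phi_i)\ge W_\tau$. Lemma 3.2 gives $\mathbb E[F_S(\phi_i)]\ge4/\alpha$.

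Since $0\le F_S\le2K$, Hoeffding's inequality shows that (b) fails for $S$ with probability at most $e^{-2r(S)\ell}$. It cannot fail if $r(S)=0$, because then $F_S=2K$. A union bound costs $\sum_{r\ge1}e^{-r\ell}\le1/T$. □

From now on, $\pi$ is any prior on regular pairs, and we fix one choice of $e$ and $H$ for each pair.

Call a hypothesis $g$ drawn in round $t$ *near* if it differs from $q$ in fewer than $2M$ of the first $t-1$ places. The draws define a random script $S^*$. Round $t$ is contested if some near draw has $g_t\ne q_t$. For such a round, $S^*$ lists $q\circ g$ for all near draws $g$, in order, with their thresholds rounded up to $\mathcal W\cup\{\infty\}$.

**Lemma 3.4.** $\mathbb E[r(S^*)]\le2NM(1+2h\log n)$.

*Proof.* Let $\rho_t$ be the posterior law of the committee $e$ given $U_{\le t}$, written as a vector. By (a), a draw from $\nu_t$ is the sequence of majorities of a committee drawn from $\rho_t$.

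Let $D_t(e,e')$ count the rounds up to $t$ in which the majorities of $e$ and $e'$ differ, and put $\Gamma_t(e,e')=\max\{0,2M-D_t(e,e')\}$. A given draw in round $t$ is near and has $g_t\neq q_t$ with probability

$$\mathbb E[\rho_t^\top(\Gamma_{t-1}-\Gamma_t)\rho_t].$$

The vectors $\rho_t$ form a martingale. The matrix $\Gamma_{t-1}$ is determined by $U_{\le t-1}$ and has entries in $[0,2M]$. The cross terms therefore vanish in expectation, and

$$\mathbb E[\rho_t^\top\Gamma_{t-1}\rho_t]\le\mathbb E[\rho_{t-1}^\top\Gamma_{t-1}\rho_{t-1}]+2M\,\mathbb E\|\rho_t-\rho_{t-1}\|_1^2.$$

By Pinsker's inequality and the chain rule for mutual information,

$$\sum_t\mathbb E\|\rho_t-\rho_{t-1}\|_1^2\le2I(e;U)\le2h\log n.$$

After telescoping, the probabilities above sum to at most $2M(1+2h\log n)$. There are $N$ draws per round. □

We can now compare the two computations of wealth.

**Theorem 3.1.** *Let $1\le\lambda\le1/\delta$ and $n\ge(\alpha^{-\lambda}\delta^{-1}\log T)^{C_0}$. There is a distribution $\mu$ on rules with the following property for every $(\alpha,\delta)$-crowd. With probability at least $1-2/T$ over the honest noise, for every $q$ and all manipulators' ratings,*

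$$\mu\left\{f:\ f\text{ makes at most }\frac{16L}{\lambda\delta^2}\text{ mistakes}\right\}\ge\alpha^{12\lambda}.$$

*Proof.* Fix $\pi$ and an anchor $i$. While $q$ is active, every active hypothesis is near, since both have dissented fewer than $M$ times. Rounding the thresholds does not affect acceptance.

By induction on the round, until $q$ retires or Guess gives up, the verdicts of Guess multiplied by $q$ equal those of $S^*$ run on $q\circ u_i$. Writing $W^{(i)}$ for the final wealth of $q$ with anchor $i$, we obtain

$$F_{S^*}(q\circ u_i)\le W^{(i)}+2K\cdot\mathbf 1[\text{gives up while }q\text{ is active}]+2K\cdot\mathbf 1[\text{succeeds}].$$

Average over all $n$ anchors and apply Lemma 3.1:

$$\mathbb E\left[\frac1n\sum_{i=1}^nF_{S^*}(q\circ u_i)\right]\le2+2K\Pr[\text{success}].\tag{4}$$

On the other hand, keep only the terms with $i\in H$. By (b) and Jensen's inequality, the left side of (4) is at least

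$$4-2\alpha K\sqrt{\ell\,\mathbb E[r(S^*)]/k}.$$

By (3) and Lemma 3.4,

$$4K^2\ell\,\mathbb E[r(S^*)]\le(\alpha^{-\lambda}\delta^{-1}\log T)^{O(1)}\log n,$$

which is at most $k$ when $C_0$ is large. The left side of (4) is therefore at least $3$, and $\Pr[\text{success}]\ge1/(2K)$.

Consider the finite zero-sum game in which one player picks a rule, the other picks a regular pair, and the first wins if there are fewer than $M$ mistakes. Guess$(\pi)$ is a mixture of rules, so the value of this game is at least $1/(2K)$. By von Neumann's minimax theorem, one distribution $\mu$ achieves this against every regular pair. Lemma 3.3 and (3) finish the proof. □

## 4 An Optimal Online Algorithm

We now use the good agent to move weight toward the accurate rules. Let $\eta$ be any number in $[\delta_0/16,\delta_0/8]$.

**Algorithm Aggregate$(\mu)$.**

1. Start with weights $w(f)=\mu(f)$.
2. In round $t$, compute $y_t=\sum_fw(f)f_t$ and output a random sign with mean $y_t$.
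3. Multiply each $w(f)$ by $1+\eta u_{t0}(f_t-y_t)$.

The weights remain nonnegative and sum to $1$.

### 4.1 Analysis

The set of accurate rules may depend on the good agent's ratings, because the adversary reacts to them. The following lemma allows for this.

**Lemma 4.1.** *Suppose that, with probability at least $1-2/T$, the rules making at most $R$ mistakes have $\mu$-mass at least $e^{-B}$. Then Aggregate$(\mu)$ makes at most $3R+16(2B+1)/\gamma^2+2$ mistakes in expectation.*

*Proof.* Let $a_t=1-q_ty_t$ and $b_t=1-q_tf_t$, both in $[0,2]$. The expected number of mistakes is $\frac12\mathbb E\sum_ta_t$. The multiplier in step 3 is $1+x_t$, where $x_t=\eta\phi_{t0}(a_t-b_t)$.

Put $\zeta=\eta p_0\delta_0/2$, so that $\zeta\ge\gamma^2/32$ and $4\eta^2p_0\le\zeta$. We use $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, and $(a_t-b_t)^2\le2(a_t+b_t)$. Taking the expectation over $\phi_{t0}$ gives

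$$\mathbb E\left[\frac1{1+x_t}\right]\le1-2\zeta(a_t-b_t)+\zeta(a_t+b_t)\le e^{-\zeta(a_t-3b_t)}.$$

Let $P(f)=\prod_t(1+x_t)$ and $V(f)=e^{\zeta\sum_t(a_t-3b_t)}/P(f)$. Then $\bar V=\sum_f\mu(f)V(f)$ has expectation at most $1$, while $\sum_f\mu(f)P(f)=1$ always. On the event in the statement, Cauchy–Schwarz yields

$$e^{-2B}e^{\zeta(\sum_ta_t-6R)}\le\Bigl(\sum_f\mu(f)\sqrt{V(f)P(f)}\Bigr)^2\le\bar V.$$

Hence $\sum_ta_t\le6R+(2B+\bar V)/\zeta$ on that event. Its complement contributes at most $2$ expected mistakes. □

If $\delta_0$ is unknown, follow [12] and keep weights on pairs $(f,\eta)$. Take $\eta=2^{-l}$ for $l\ge3$, with prior proportional to $\mu(f)/l^2$, and let $y_t$ be the average of $f_t$ under the weights $\eta w(f,\eta)$. The total weight is still $1$, so $\sum_f\mu(f)P(f)=O(l^2)$ for each rate. The same proof applies with $B$ increased by $O(\log\log(4/\delta_0))$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, if $n\ge(\log T/(\alpha\delta))^C$, some online algorithm makes*

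$$O\left(\frac L{\gamma^2}+\frac L{\gamma\delta}+\frac{L^2}{\delta^2\log n}\right)$$

*mistakes in expectation, for every $(\alpha,\delta)$-crowd and every adversary.*

*Proof.* Take $C\ge2C_0$ and

$$\lambda=\max\left\{1,\ \min\left\{\frac\gamma\delta,\frac{\log n}{2C_0L}\right\}\right\}.$$

Both $\alpha^{-\lambda C_0}$ and $(\delta^{-1}\log T)^{C_0}$ are at most $\sqrt n$, so Theorem 3.1 applies. Lemma 4.1 gives $O(L/(\lambda\delta^2)+\lambda L/\gamma^2)$ mistakes. Finally, use $1/\lambda\le\delta/\gamma+2C_0L/\log n$ and $\lambda\le1+\gamma/\delta$. □

### 4.2 Accounting for Arbitrary Competences

Consider a $\bar\kappa$-crowd. For each $j\ge0$ with $d_j=2^{j-1}\sqrt{\bar\kappa}\le1$, let $\alpha_jn$ honest agents have $|\delta_i|\in[d_j,2d_j)$. Then

$$\bar\kappa\le\bar\kappa/4+\bar\kappa\sum_j4^j\alpha_j,$$

so some $j$ has $\alpha_j\ge8^{-j}/4$. For this $j$,

$$\text{at least }8^{-j-1}n\text{ honest agents have edges of one sign, with }|\delta_i|\in[d_j,2d_j).\tag{5}$$

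**Corollary 4.1.** *If $n\ge(\log T/\bar\kappa)^{C'}$ for a large absolute constant $C'$, the upper bound in (2) holds for all $\bar\kappa$-crowds.*

*Proof.* For each $j$, take the distribution used in Theorem 4.1 with $k=\lceil8^{-j-1}n\rceil$ and $\delta=d_j$, applied to $U$ and to $-U$. Run Aggregate on the uniform mixture of these $O(\log(1/\bar\kappa))$ distributions. Mixing adds $O(\log(1/\bar\kappa))$ to $B$. For the $j$ in (5), we have $L=O(j+1)=O(\log(1/\bar\kappa))$ and $L/d_j=O(1/\sqrt{\bar\kappa})$. □

## 5 Manipulation

We give one attack for each term of (1). In all three, the honest agents have edge exactly $\delta$. The stream begins with $J$ blocks of $m$ items, where $m\le m_0=\lceil1/(4\gamma^2)\rceil$. All items in block $j$ have quality $\sigma_j$, and $\sigma$ is uniform on $\{-1,1\}^J$. Later items have quality $1$, and everyone rates them with edge $\delta$.

Let $P_\sigma$ be the law of one honest agent's ratings on the blocks. Each attack makes $U$ independent, or nearly independent, of $\sigma$.

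We use the Hellinger affinity $A=\sum_x\sqrt{P(x)Q(x)}$ of two distributions. It multiplies over independent coordinates, and their total variation distance is at most $\sqrt{1-A^2}$. A test between them with equal priors therefore errs with probability at least $A^2/4$.

One observation of the good agent has affinity $1-p_0+p_0\sqrt{1-\delta_0^2}\ge1-\gamma^2$ between the two qualities. Before any verdict, she has been observed at most $m-1$ times in the current block. So if $U$ is independent of $\sigma$, each of the first $Jm$ verdicts is wrong with probability at least

$$\tfrac14(1-\gamma^2)^{2(m-1)}\ge\tfrac18.\tag{6}$$

**Lemma 5.1.** *Suppose there are distributions $Q$ and $P'_\sigma$ such that, for all $\sigma$, the total variation distance between $P'_\sigma$ and $P_\sigma$ is at most $n^{-2}$, and $\sqrt\alpha P'_\sigma\le Q$ pointwise. If $n$ exceeds an absolute constant, the manipulators can force $Jm/16$ expected mistakes.*

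*Proof.* Mark each agent independently with probability $\sqrt\alpha$. If fewer than $k$ are marked, mark everyone. By Chebyshev's inequality, this has probability at most $12/(n\sqrt\alpha)\le12/\sqrt n$.

Marked agents are honest. Each unmarked agent draws her ratings independently from $(Q-\sqrt\alpha P'_\sigma)/(1-\sqrt\alpha)$. The whole experiment is within total variation distance $12/\sqrt n+1/n\le1/32$ of one in which the columns of $U$ on the blocks are independent draws from $Q$, regardless of $\sigma$. Now apply (6). □

**Rival factions.** Take $m=m_0$ and $J=\lfloor\log_2(1/\alpha)\rfloor$. For each $\sigma'\in\{-1,1\}^J$, a fixed group of $k$ agents rates according to $P_{\sigma'}$. Any remaining agents rate $1$. The group with $\sigma'=\sigma$ is the honest one. The law of $U$ does not depend on $\sigma$, so (6) gives $\Omega(L/\gamma^2)$ mistakes.

**Filling in the difference.** Take $m=m_0$, and let $P_+,P_-$ be the two laws of an honest agent's ratings on one block. Their affinity is $(1-\delta^2)^{m/2}$, so their total variation distance $v$ is at most $\delta\sqrt m$.

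Let $Q$ be the product over the blocks of the distribution $\max\{P_+,P_-\}/(1+v)$. Then $P_\sigma\le e^{J\delta\sqrt m}Q$. Lemma 5.1 applies with $P'_\sigma=P_\sigma$ and $J=\lfloor L/(2\delta\sqrt m)\rfloor$. If $J\ge1$, this gives $\Omega(L/(\gamma\delta))$ mistakes. If $J=0$, then $L/(\gamma\delta)=O(1/\gamma^2)$, and the first attack suffices.

**Imitating pure noise.** Take $m=1$ and $J=\lfloor L^2/(64\delta^2\log n)\rfloor$. We may assume $J\ge1$, since otherwise the first attack again suffices. Let $Q$ be uniform, and let $P'_\sigma$ be $P_\sigma$ conditioned on

$$\sigma\cdot x\le\delta J+2\sqrt{J\log n}.$$

By Hoeffding's inequality, this event fails with probability at most $n^{-2}$. On the event, using $L\le\log n$,

$$P_\sigma(x)/Q(x)\le e^{\delta\,\sigma\cdot x}\le e^{L/64+L/4}.$$

Conditioning adds a factor of at most $1/(1-n^{-2})\le e^{L/5}$. Hence $\sqrt\alpha P'_\sigma\le Q$, and Lemma 5.1 gives $\Omega(L^2/(\delta^2\log n))$ mistakes.

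Each attack remains valid if $J$ or $m$ is decreased. If $Jm>T$, replace $m$ by $\min\{m,T\}$ and then $J$ by $\lfloor T/m\rfloor$. The blocks then cover at least $T/2$ items. This proves the following.

**Theorem 5.1.** *Under the hypothesis of Theorem 4.1, with $C$ large enough, the minimax expected number of mistakes for $(\alpha,\delta)$-crowds is*

$$\Theta\left(\min\left\{T,\ \frac L{\gamma^2}+\frac L{\gamma\delta}+\frac{L^2}{\delta^2\log n}\right\}\right).$$

The choices $(k,\delta)=(\lceil\bar\kappa n\rceil,1)$ and $(\lfloor n/2\rfloor,\sqrt{3\bar\kappa})$ both give $\bar\kappa$-crowds. The first yields the first term of (2), and the second yields the other two. So Corollary 4.1, capped at $T$, is also tight.

When $\gamma\le1/2$, the lower bound survives even if all verdicts are postponed to the end. The exponent in (6) becomes $2m$, which leaves an error probability above $1/16$, and Lemma 5.1 loses only $1/32$. In this range, answering immediately costs at most a constant factor.

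## 6 A Polynomial-Time Algorithm

Here we replace the distribution of Theorem 3.1 by $2n$ explicit rules. Each agent keeps a shrinking set of peers and predicts with their majority.

Let $s=\lceil C_2/\bar\kappa\rceil$ for a large constant $C_2$. For a tuple $\tau\in[t]^{36}$ of items, let $o(\tau)$ count the items occurring in it an odd number of times, and put

$$\Delta_\tau(i,j)=\prod_{l=1}^{36}\frac{u_{\tau_li}-u_{\tau_lj}}2.$$

A *test* in round $t$ is a function $\chi=\sum_{\tau\in[t]^{36}}c_\tau\Delta_\tau$ that is nonnegative on $[n]^2$ and satisfies $\sum_\tau|c_\tau|s^{-o(\tau)/2}\le1$.

**Algorithm Peers.**

1. Start with $G=[n]^2$, and give each pair suspicion $0$.
2. In round $t$, repeat the following while some test has $\sum_G\chi>32n^2$. Add $\chi(i,j)/\max_G\chi$ to the suspicion of each pair in $G$, and delete the pairs whose suspicion has reached $1$.
3. Let $G_t$ be the resulting set, and let $A_t(j)=\{i:(i,j)\in G_t\}$. Rule $(j,\pm)$ predicts $\pm\operatorname{sgn}\sum_{i\in A_t(j)}u_{ti}$.
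4. Combine these rules by Aggregate, with the uniform prior.

Finding a test is a linear program of polynomial size. Each repetition deletes a pair, so there are at most $n^2+T$ such programs. The remaining steps take polynomially many arithmetic operations.

The next lemma is proved in Appendix A.

**Lemma 6.1.** *There is an absolute constant $C_1$ with the following property. Suppose a set $H$ of $k=\alpha n\ge C_1s^{36}\log T$ honest agents has edges at least $\delta$, all in an interval of length $s^{-1/2}$. Suppose also that $C_1\alpha^{-1/2}\delta^{-2}<s$. Then, with probability at least $1-2/T$, at least $k/2$ of the rules $(j,+)$ make fewer than $s$ mistakes.*

**Theorem 6.1.** *If $n\ge\bar\kappa^{-C''}\log T$ for a large absolute constant $C''$, Algorithm Peers makes $O(1/\bar\kappa+\log(1/\bar\kappa)/\gamma^2)$ expected mistakes on every $\bar\kappa$-crowd.*

*Proof.* Take the agents in (5), and put $\delta=d_j$. If their edges are negative, replace $q$ by $-q$ and use the rules with a minus sign.

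We have $s\delta^2\ge C_24^{j-1}\ge1$. Cut $[\delta,2\delta)$ into at most $2\delta\sqrt s$ intervals of length at most $s^{-1/2}$. One of them gives a set $H$ with

$$\alpha\ge8^{-j-1}/(2\delta\sqrt s)\ge\bar\kappa^{O(1)}.$$

It follows that

$$\alpha^{-1/2}\delta^{-2}\le\sqrt2\cdot8^{(j+1)/2}(s\delta^2)^{-3/4}s\le8\sqrt2\,C_2^{-3/4}s.$$

So Lemma 6.1 applies when $C_2$ and $C''$ are large. Now use Lemma 4.1 with $R=s$ and $B=\log(4/\alpha)$. □

## 7 Discussion

One weak good agent limits a dishonest majority to a fixed total of successful manipulations, and (1) gives the order of that total.

Several questions remain. First, our hypothesis on $n$ allows $k$ honest agents to face up to $k^{1+c}$ manipulators, for a small constant $c>0$. We do not know whether (1) persists for much larger attacks. Second, the running time and crowd size required by Algorithm Peers are polynomials of high degree. Can a spectral method as light as that of [9] achieve a horizon-free bound? Finally, we let the good agent skip items but assumed that the crowd rates them all. It would be useful to know the total cost of manipulation when honest agents choose what to rate.

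## A Omitted Proofs

*Proof of Lemma 3.2.* Tilt the law of each sign by the density $(1+\beta\xi)/(1+\beta d)$, and mark the tilted law with a tilde. Since $\tau$ is a bounded stopping time,

$$\mathbb E[W_\tau]=\tilde{\mathbb E}[(1+\beta d)^\tau].$$

Let $m\le M$ be the least integer with $(1+\beta d)^m\ge8/\alpha$. It suffices to show that $\tau\ge m$ with tilted probability at least $1/2$.

Under the tilted law, $1/W_l$ is a supermartingale, so $W_l$ ever falls to $1/4$ with probability at most $1/4$. Also,

$$1\le\tilde{\mathbb E}[1+\beta\xi]=\frac{1+2\beta d+\beta^2}{1+\beta d}\le(1+\beta d)e^{\beta^2}.$$

Thus $W_l$ is a submartingale. By Doob's inequality, it reaches $K$ before time $m$ with probability at most $(8/\alpha)e^{\beta^2M}/K=1/4$. □

*Proof of Lemma 6.1.* Put $\xi_{ti}=\phi_{ti}-\delta_i$. With probability at least $1-2/T$, for all $\tau\in[T]^{36}$ and all $t\ne t'$,

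$$\Bigl|\sum_{i,j\in H}\Delta_\tau(i,j)\Bigr|\le2k^2s^{-o(\tau)/2},\qquad\Bigl|\sum_{i\in H}\xi_{ti}\xi_{t'i}\Bigr|\le\frac ks.\tag{7}$$

For the first inequality, the qualities contribute only a common sign, so we may take $q\equiv1$. Each term then has mean at most $s^{-o(\tau)/2}$ in absolute value, and changing one agent changes the sum by at most $4k$. By McDiarmid's inequality, a deviation of $k^2s^{-18}$ has probability at most $2e^{-ks^{-36}/8}$. The second inequality follows from Hoeffding's. A union bound gives (7), which we now assume.

*Most honest pairs survive.* By (7), every test has $\sum_{H\times H}\chi\le2k^2$. So pairs in $H\times H$ receive at most a fraction $k^2/(16n^2)$ of all suspicion. The total suspicion is at most $2n^2$, so at most $k^2/8$ of these pairs are deleted. Hence all but $k/4$ agents $j\in H$ have $|A_T(j)\cap H|\ge k/2$.

*Peer sets have bounded moments.* Let $v\in\{0,\pm1\}^T$ have $m\le s$ nonzero entries, all in $[t]$, and write $a_i=v\cdot u_i$. If $Y_1,\dots,Y_m$ are independent signs with mean $s^{-1/2}$, then

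$$\sum_{\tau\in[m]^{36}}s^{-o(\tau)/2}=\mathbb E(Y_1+\dots+Y_m)^{36}=O(m^{18}).$$

So $(a_i-a_j)^{36}$ is $O(m^{18})$ times a test, and $\sum_{G_t}(a_i-a_j)^{36}=O(n^2m^{18})$.

Let $c_t(i,i')$ count the agents $j$ with $i,i'\in A_t(j)$. Applying the triangle inequality through each such $j$ gives

$$\sum_{i,i'}\frac{c_t(i,i')}n(a_i-a_{i'})^{36}=O(n^2m^{18}).\tag{8}$$

Define

$$Z(j)=\sum_{i,i'}\ \max_{t:\ i,i'\in A_t(j)}\sqrt{n/c_t(i,i')},$$

where an empty maximum is $0$. For fixed $i,i'$, the set counted by $c_t(i,i')$ shrinks with $t$. The agent who stays in it $l$th longest therefore contributes at most $\sqrt{n/l}$. Thus $\sum_jZ(j)\le2n^3$, and at most $k/4$ agents have $Z(j)>8n^2/\alpha$.

At least $k/2$ agents $j$ therefore have both $|A_T(j)\cap H|\ge k/2$ and $Z(j)\le8n^2/\alpha$. Fix one, and write $A_t=A_t(j)$. Hölder's inequality and (8) give

$$\sum_{i,i'\in A_t}(a_i-a_{i'})^{12}\le Z(j)^{2/3}\,O(n^2m^{18})^{1/3}=O(n^2\alpha^{-2/3}m^6).$$

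Let $\bar u$ be the average of $u_i$ over $A_T\cap H$, a set contained in every $A_t$. By Jensen's inequality,

$$\sum_{i\in A_t}\bigl(v\cdot(u_i-\bar u)\bigr)^{12}=O(n\alpha^{-5/3}m^6).\tag{9}$$

*Counting mistakes.* Split time into at most $\log_2(4/\alpha)$ phases, in each of which $n_0/2<|A_t|\le n_0$ for some $n_0\ge\alpha n/2$. Within a phase, the right side of (9) is at most $n_0\Lambda^{12}m^6$, where $\Lambda=O(\alpha^{-2/9})$.

Let $E$ be any set of $m\le s$ mistakes of rule $(j,+)$ in one phase, and put

$$X=\sum_{t\in E}\sum_{i\in A_t}q_t(\bar u_t-u_{ti}).$$

We bound $X$ from both sides. Let $\omega_t=|A_t|/n_0\in(1/2,1]$. By (7), the mean of $(\sum_{t\in E}\omega_t\xi_{ti})^2$ over $H$ is at most $5m$, so its mean over $A_T\cap H$ is at most $10m$. Since $q_t\sum_{i\in A_t}u_{ti}\le0$ on $E$,

$$X\ge n_0\sum_{t\in E}\omega_tq_t\bar u_t\ge n_0\bigl(\delta m/2-\sqrt{10m}\bigr).$$

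For the upper bound we use the dyadic argument behind the classical maximal moment inequalities (see [15]). For each $i$, the set $\{t\in E:i\in A_t\}$ is an initial segment of $E$. Write it as a union of aligned dyadic blocks of $E$, with at most one block of each length $2^l$.

At most $n_0$ agents use any block at all, and there are at most $m/2^l$ blocks of length $2^l$. An agent uses a block only if she belongs to $A_t$ in its last round $t$. By Hölder's inequality and (9), the blocks of length $2^l$ contribute at most

$$n_0^{11/12}\left(\frac m{2^l}\,n_0\Lambda^{12}2^{6l}\right)^{1/12}=n_0\Lambda m^{1/12}2^{5l/12}$$

to $X$. Summing over $2^l\le m$ gives $X=O(n_0\Lambda\sqrt m)$.

The two bounds imply $m=O(\alpha^{-4/9}\delta^{-2})$. For large $C_1$ this is less than $s$, so it bounds the number of all mistakes in the phase. The total over the phases is

$$O\bigl(\alpha^{-4/9}\delta^{-2}\log(4/\alpha)\bigr)\le C_1\alpha^{-1/2}\delta^{-2}<s.\qquad\square$$
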